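\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{asmp}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Sharp growth range for nonlinear Kelvin--Voigt damping]
{The sharp growth range for uniform stabilization of waves in a box
by nonlinear Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the wave equation with a subcritical defocusing term and Dirichlet
conditions in a rectangular box of $\R^n$, $n\ge3$. It is damped by a monotone
Kelvin--Voigt stress that grows at infinity like $|\nabla\partial_tu|^q$, $q\ge0$.
The stress acts either in the whole box, or near the boundary together with an
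interior friction along the interface. We prove that the energy decays uniformly
on bounded sets of the energy space if and only if
$\frac{n-3}{n+5}\le q\le1$. In particular, in dimension three a bounded law that
is linear near the origin gives exponential decay of all finite energy solutions.
In an arbitrary bounded Lipschitz domain we obtain uniform decay for
$\frac{n-2}{n+2}\le q\le1$ and its failure for $q>1$. The main step is a
non-concentration estimate for waves driven by a force in divergence form, which
we derive from decoupling for the light cone.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Description of the problem}
Let $\Omega\subset\R^n$, $n\ge3$, be a bounded Lipschitz domain. We are
interested in the problem
\begin{equation}\label{P}
\begin{cases}
\partial_t^2u-\Delta u-\dv\big(a(x)g(\nabla\partial_tu)\big)
 +\eta(x)\partial_tu+f(u)=0&\text{in }(0,\infty)\times\Omega,\\
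u=0&\text{on }(0,\infty)\times\partial\Omega,\\
u(0)=u_0,\quad\partial_tu(0)=u_1&\text{in }\Omega,
\end{cases}
\end{equation}
under the following assumptions, which are in force throughout.

\begin{asmp}\label{Af}
$f\in C^1(\R)$ satisfies $f(s)s\ge0$ and $|f'(s)|\le k_0(1+|s|)^{\nu-1}$, where
$1\le\nu<\frac n{n-2}$. We write $F(s)=\int_0^sf$.
\end{asmp}

\begin{asmp}\label{Ag}
$g:\R^n\to\R^n$ is continuous and monotone, $g(0)=0$, and $g(s)\cdot s>0$ for
$s\ne0$. There are $q\ge0$ and $m_0,m_1>0$ such that
\[
g(s)\cdot s\ge m_0|s|^{q+1},\qquad|g(s)|\le m_1|s|^q\qquad\text{for }|s|\ge1.
\]
\end{asmp}

A typical example is $g(s)=(1+|s|^2)^{(q-1)/2}s$. For $q=0$ the stress
saturates.

\begin{asmp}\label{Aa}
The functions $a\in L^\infty(\Omega)$ and $\eta\in C(\overline\Omega)$ are
nonnegative. There is a compact set $A\subset\Omega$, possibly empty, such that
$a=0$ on $A$, $a$ has a positive lower bound on each compact subset of
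$\overline\Omega\setminus A$, and $\eta>0$ on $\partial A$.
\end{asmp}

The choice $a\equiv1$, $\eta\equiv0$ is allowed. The energy is
\[
E_u(t)=\int_\Omega\Big(\tfrac12|\partial_tu|^2+\tfrac12|\nabla u|^2+F(u)\Big)dx .
\]
We call \eqref{P} \emph{uniformly stable} if, for every $R>0$,
$\sup\{E_u(t):E_u(0)\le R\}\to0$ as $t\to\infty$. The question is for which
exponents $q$ this happens.

\subsection{Previous results and methodology}
For nonlinear friction, Lasiecka and Tataru \cite{LT} showed that linear growth
at infinity gives a uniform decay rate, which is determined by the behaviour of
the feedback at the origin. Feedbacks that are weak at infinity are much less
effective. Nakao \cite{Na} obtained rates for saturating friction by passing to
strong solutions, and Vancostenoble and Martinez \cite{VM} showed that weak
boundary feedbacks need not stabilize uniformly. For rapidly growing friction,
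see \cite{HT}.

Linear Kelvin--Voigt damping has a difficulty of its own. Liu and Liu \cite{LL}
found that a discontinuous coefficient destroys exponential decay. Exponential
decay is recovered, under geometric conditions, for regular coefficients
\cite{LR,BS} or in the presence of a suitable friction \cite{CDT}.

The starting point of this paper is the work of Ammari, Cavalcanti and Mansouri
\cite{ACM}. They introduced problem \eqref{P} and obtained the rates of
\cite{LT} in smooth domains, for laws of linear growth, $q=1$. Power laws with
$q\ge1$ and a quasilinear elastic term appear in \cite{MM}, and nonlocal laws in
\cite{CDM}. We know of no earlier result that identifies the admissible growth
of $g$, even for $a\equiv1$ and $f=0$. Our main result does so in a box.

\begin{thm}\label{main}
Let $\Omega=\prod_{j=1}^n(0,l_j)$, $n\ge3$, let Assumptions \ref{Af}--\ref{Aa}
hold, and let $\eta$ have compact support in $\Omega$. Then \eqref{P} is
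uniformly stable if and only if
\[
\frac{n-3}{n+5}\le q\le1 .
\]
In this range the energy decays at the rate given by Theorem \ref{decay}.
Outside it, $\sup\{E_u(t):E_u(0)\le R\}=R$ for all $t,R>0$.
\end{thm}

For example, in a three-dimensional box all finite energy solutions of
\[
\partial_t^2u-\Delta u-\dv\frac{\nabla\partial_tu}{\sqrt{1+|\nabla\partial_tu|^2}}=0
\]
decay exponentially, uniformly on bounded sets. In dimension four or more, the
same equation has no uniform decay rate on any ball of the energy space.

Theorem \ref{main} follows from Theorems \ref{decay} and \ref{nodecay}, which
cover more general domains. When the boundary has curved parts on which $\eta$
vanishes, we prove uniform stability only for $\frac{n-2}{n+2}\le q\le1$. The
range $\frac{n-3}{n+5}\le q<\frac{n-2}{n+2}$ is left open in that case.

We now explain the exponent and the method. Throughout the paper,
\begin{equation}\label{exps}
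p=q+1,\qquad\frac1p+\frac1{p'}=1,\qquad b=\frac1p-\frac12,\qquad
\kappa=\frac{n+1}2,\qquad r=\frac{2(n+1)}{n-1}.
\end{equation}
A wave of unit energy and frequency $\lambda$ that occupies a volume
$\mathcal V$ has $\|\nabla\partial_tu\|_{L^p}\approx\lambda\mathcal V^b$. For
$q<1$ it therefore escapes the damping if it is concentrated enough. At one
instant $\mathcal V$ can be as small as $\lambda^{-n}$. This leads to the Sobolev
condition $bn\le1$, that is, $q\ge\frac{n-2}{n+2}$. Over a time interval of unit
length, however, a free wave cannot stay in a volume much smaller than
$\lambda^{-\kappa}$. This suggests the condition
\begin{equation}\label{crit}
b\kappa\le1,\qquad\text{that is,}\qquad q\ge\frac{n-3}{n+5}.
\end{equation}

The difficulty is that solutions of \eqref{P} are not known to be close to free
waves, even when they dissipate little. The force $\dv\sigma$, with
$\sigma=ag(\nabla\partial_tu)$, loses a full derivative in Duhamel's formula.
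Moreover, viscous regions can reflect waves, as in \cite{LL}, so the damping
might itself hold a concentrated wave together. We show that a stress controlled
only in $L^{p'}$ cannot do this (Proposition \ref{amp}).

The proof uses the decoupling theorem of Bourgain and Demeter \cite{BD} through a
weighted form of refined decoupling. Refined decoupling is due to Guth, Iosevich,
Ou and Wang \cite{GIOW}. See \cite{GHLW} for the cone, \cite{CLPY} for a weighted
formulation, and \cite{CIW} for its use in weighted $L^2$ estimates. We combine
it with Bourgain's bush argument \cite{Bo} and a Whitney decomposition as in
\cite{TVV}. No power of $\lambda$ is lost, which is essential at the endpoint of
\eqref{crit}. The frequencies are then summed by the truncation method that
Ledoux \cite{Le} used for improved Sobolev inequalities; compare \cite{CDDD}.
The resulting compactness is inserted in a compactness--uniqueness argument like
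the one in \cite{ACM}.

Section 2 treats well-posedness. Section 3 proves uniform decay from a
compactness statement, which is established in Section 4. Section 5 contains the
counterexamples, and the appendix states three known results that we use.

\section{Well-posedness of the problem}
The monotonicity argument of \cite{ACM} extends to all $q\ge0$. Let
$\mathcal H=H_0^1(\Omega)\times L^2(\Omega)$, with squared norm
$\|\nabla u\|_2^2+\|v\|_2^2$, and let
\[
V=\{v\in H_0^1(\Omega):a^{1/p}\nabla v\in L^p(\Omega)\}.
\]
With its natural norm, $V$ is reflexive and dense in $H_0^1(\Omega)$. It equals
$H_0^1(\Omega)$ when $q\le1$. Define $B:V\to V'$ and $\mathcal A$ by
\begin{gather*}
\langle Bv,\varphi\rangle=\int_\Omega\big(ag(\nabla v)\cdot\nabla\varphi
+\eta v\varphi\big)dx,\qquad\mathcal A(u,v)=(-v,-\Delta u+Bv),\\
D(\mathcal A)=\{(u,v)\in H_0^1(\Omega)\times V:-\Delta u+Bv\in L^2(\Omega)\}.
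\end{gather*}
By Assumption \ref{Ag}, $B$ is bounded, monotone and hemicontinuous, so
$\mathcal A$ is monotone in $\mathcal H$. The equation
$(I+\mathcal A)(u,v)=(u_0,v_0)$ reduces to $v-\Delta v+Bv=v_0+\Delta u_0$. Its
left side is coercive on $V$, so it is solvable by the Minty--Browder theorem.
Thus $\mathcal A$ is maximal monotone. If $v\in C_c^\infty(\Omega)$, then
$Bv\in H^{-1}(\Omega)$, and the $u$ with $(u,v)\in D(\mathcal A)$ are dense in
$H_0^1(\Omega)$. Hence $D(\mathcal A)$ is dense in $\mathcal H$.

By Assumption \ref{Af}, $(u,v)\mapsto(0,f(u))$ is Lipschitz on bounded subsets of
$\mathcal H$. For such a perturbation of a maximal monotone operator, the Cauchy
problem is locally well posed, the solution is strong for data in
$D(\mathcal A)$, and it continues as long as it stays bounded
\cite[Theorem 7.2]{CEL}. Strong solutions satisfy
\begin{equation}\label{energy}
E_u(t)+\int_0^t\!\!\int_\Omega\big(ag(\nabla\partial_tu)\cdot\nabla\partial_tu
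+\eta|\partial_tu|^2\big)\,dx\,ds=E_u(0).
\end{equation}
Since $F\ge0$, we obtain the following.

\begin{thm}\label{wp}
For $(u_0,u_1)\in\mathcal H$, problem \eqref{P} has a unique mild solution
$(u,\partial_tu)\in C([0,\infty);\mathcal H)$. It depends continuously on the
data, locally uniformly in time, and its energy is nonincreasing. For data in the
dense set $D(\mathcal A)$ the solution is \emph{regular}: we have
$(u,\partial_tu)\in W^{1,\infty}_{loc}([0,\infty);\mathcal H)$, the equation
holds in $V'$ for almost every $t$, and \eqref{energy} holds.
\end{thm}

\section{Uniform decay for problem \eqref{P}}
Following \cite{LT}, fix a continuous, concave, increasing function $h$ on
$[0,\infty)$ with $h(0)=0$ and
\begin{equation}\label{h}
h(g(s)\cdot s)\ge|s|^2+|g(s)|^2\qquad\text{for }|s|\le1.
\end{equation}
It exists because, on the unit ball, the right side is bounded and tends to $0$
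when $g(s)\cdot s$ does.

We call $x_0\in\partial\Omega$ \emph{flat} if, in suitable Cartesian coordinates
centred at $x_0$, the domain coincides near $x_0$ with $\{x_1>0,\dots,x_j>0\}$
for some $1\le j\le n$. All boundary points of a box are flat.

\begin{thm}\label{decay}
Let $\frac{n-3}{n+5}\le q\le1$. If $q<\frac{n-2}{n+2}$, assume also that every
point of $\partial\Omega$ at which $\eta$ vanishes is flat. Then there is $T>0$,
and for each $R>0$ a constant $C_R$, such that all mild solutions with
$E_u(0)\le R$ satisfy
\[
E_u(t)\le S\Big(\frac tT-1\Big)\qquad\text{for }t\ge T.
\]
Here $S'+\mathcal R(S)=0$, $S(0)=E_u(0)$, and $\mathcal R(x)=(I+h)^{-1}(x/C_R)$.
In particular, \eqref{P} is uniformly stable.
\end{thm}

If $g(s)\cdot s\ge c|s|^2$ and $|g(s)|\le C|s|$ near $0$, then $h$ can be taken
linear and the decay is exponential.

Let $T_0$ be the time given by Theorem \ref{UC} for a ball containing
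$\overline\Omega$, and let $d=\sup_\Omega|x|$. Fix $T>\max(T_0+1,2d)$ and write
$Q_T=(0,T)\times\Omega$. For a regular solution, set
\[
\mathcal D(u)=E_u(0)-E_u(T)+\int_{Q_T\cap\{|\nabla\partial_tu|\le1\}}
a\big(|\nabla\partial_tu|^2+|g(\nabla\partial_tu)|^2\big)\,dx\,dt .
\]
The theorem rests on the following observability inequality.

\begin{lemma}\label{obs}
Under the hypotheses of Theorem \ref{decay}, for each $R>0$ there is $C$ such
that $E_u(0)\le C\mathcal D(u)$ for all regular solutions with $E_u(0)\le R$.
\end{lemma}

Its proof needs a compactness result, which is proved in Section 4. Write
$\Box=\partial_t^2-\Delta$. Fix an even $\phi_0\in C_c^\infty(-2,2)$ equal to $1$
on $[-1,1]$, and put $P_{\le\lambda}=\phi_0(|D_x|/\lambda)$ for
$\lambda=1,2,4,\dots$

\begin{prp}\label{comp}
Let $\frac{2(n+1)}{n+5}\le p<2$. Let $v_k\in L^2(\R;H^1(\R^n))$ be real valued
and bounded in $L^2(\R^{1+n})\cap L^\infty(\R;L^2(\R^n))$. Suppose that
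\[
\Box v_k=\partial_t(\dv\sigma_k+\Phi_k),\qquad\nabla v_k=\Xi_k+\Theta_k,
\]
where $\Phi_k$ and $\Theta_k$ are bounded in $L^2(\R^{1+n})$,
$\sigma_k\in L^2\cap L^{p'}(\R^{1+n})$, and
\[
\|\Xi_k\|_{L^p(\R^{1+n})}\big(1+\|\sigma_k\|_{L^{p'}(\R^{1+n})}\big)\to0 .
\]
Then $\limsup_k\|(I-P_{\le\lambda})v_k\|_{L^2(\R^{1+n})}\le C/\lambda$, with $C$
independent of $\lambda$.
\end{prp}

\begin{proof}[Proof of Lemma \ref{obs}]
Suppose that there are regular solutions $u_k$ with $0<\beta_k^2:=E_{u_k}(0)\le R$
and $\mathcal D_k:=\mathcal D(u_k)=o(\beta_k^2)$. Put
\[
y_k=u_k/\beta_k,\qquad\sigma_k=ag(\nabla\partial_tu_k)/\beta_k,\qquad
f_\beta(s)=f(\beta s)/\beta,\qquad f_0(s)=f'(0)s .
\]
Then $(y_k,\partial_ty_k)$ is bounded in $L^\infty(0,T;\mathcal H)$, and
\begin{equation}\label{yk}
\Box y_k=\dv\sigma_k-\eta\partial_ty_k-f_{\beta_k}(y_k).
\end{equation}
Write $\nabla\partial_ty_k=\Xi_k+\Theta_k$, where $\Xi_k$ is the part carried by
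$\{|\nabla\partial_tu_k|>1\}$.

For $|s|\ge1$ we have $|s|^p+|g(s)|^2\le Cg(s)\cdot s$. If $q>0$ we also have
$|g(s)|^{p'}\le Cg(s)\cdot s$ there, and $|g(s)|^{p'}\le C|g(s)|^2$ for
$|s|\le1$. If $q=0$, then $g$ is bounded. So \eqref{energy} gives
\begin{equation}\label{s1}
\|\sigma_k\|_{L^2(Q_T)}+\|\eta^{1/2}\partial_ty_k\|_{L^2(Q_T)}\to0,\qquad
\|\sigma_k\|_{L^{p'}(Q_T)}\le C\mathcal D_k^{1/p'}/\beta_k .
\end{equation}
Let $K\subset\overline\Omega\setminus A$ be compact. On $(0,T)\times K$ we get
likewise $\|\Xi_k\|_p\le C_K\mathcal D_k^{1/p}/\beta_k$ and
$\|\Theta_k\|_2\le C_K\mathcal D_k^{1/2}/\beta_k$. Since $p\le2$ and
$\mathcal D_k\to0$, it follows that
\begin{equation}\label{s2}
\|\Theta_k\|_2\to0,\qquad\|\Xi_k\|_p(1+\|\sigma_k\|_{p'})\to0
\qquad\text{on }(0,T)\times K.
\end{equation}

\emph{Step 1: the weak limit vanishes.}
Along a subsequence, $\beta_k\to\beta\ge0$ and, by the Aubin--Lions--Simon
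theorem, $y_k\to y$ in $C([0,T];L^{2\nu}(\Omega))$. Since
$|f_{\beta_k}(s)|\le C(|s|+|s|^\nu)$, we have $f_{\beta_k}(y_k)\to f_\beta(y)$ in
$L^2(Q_T)$. Thus $y$ is a finite energy solution of $\Box y+f_\beta(y)=0$ with
Dirichlet conditions.

For $0<s<1$, the difference $w(t)=y(t+s)-y(t)$ solves a linear wave equation with
a potential in $L^\infty(0,T-s;L^n(\Omega))$. By \eqref{s2}, $\nabla w=0$ outside
$A$. As $w(t)\in H_0^1(\Omega)$, it vanishes in a fixed neighbourhood of
$\partial\Omega$. We extend it by zero and apply Theorem \ref{UC}, which gives
$w=0$. Hence $y$ is stationary, and multiplying $-\Delta y+f_\beta(y)=0$ by $y$
gives $y=0$. Therefore
\begin{equation}\label{s3}
y_k\to0\ \text{ in }C([0,T];L^{2\nu}(\Omega)),\qquad
f_{\beta_k}(y_k)\to0\ \text{ in }L^2(Q_T).
\end{equation}

\emph{Step 2: strong convergence in the damped region.}
We claim that each $x_0\in\overline\Omega\setminus\operatorname{int}A$ has a
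neighbourhood $\mathcal O$ such that $\partial_ty_k\to0$ in
$L^2((0,T)\times(\mathcal O\cap\Omega))$. If $\eta(x_0)>0$, this follows from
\eqref{s1}. So let $\eta(x_0)=0$, which implies $x_0\notin A$.

Suppose first that $x_0\in\partial\Omega$ is not flat. Then $p\ge\frac{2n}{n+2}$.
Extend $\partial_ty_k$ by zero to a small ball $\mathcal O$ centred at $x_0$. It
vanishes on $\mathcal O\setminus\Omega$, which has positive measure, so
$\|\partial_ty_k(t)\|_{L^2(\mathcal O)}\le
C\|\nabla\partial_ty_k(t)\|_{L^p(\mathcal O)}$. The left side is bounded, and the
right side tends to $0$ in $L^p(0,T)$. The claim follows.

Suppose next that $x_0$ is interior or flat. In the flat case, extend $y_k$ and
the last two terms of \eqref{yk} as odd functions of $x_1,\dots,x_j$. Extend
$\sigma_k$, $\Xi_k$, $\Theta_k$ with the parities of $\nabla y_k$. The odd part of
a test function belongs to $H_0^1(\Omega)$, so \eqref{yk} now holds in a full
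ball around $x_0$, and so do the estimates above.

Let $\chi(t,x)$ be smooth and compactly supported in $(0,T)$ times this ball. Put
$U_k=\chi y_k$ and $v_k=\partial_tU_k$. Then $\Box U_k-\dv(\chi\sigma_k)$ and
$\nabla v_k-\chi\Xi_k$ are bounded in $L^2(\R^{1+n})$. By \eqref{s2} and
Proposition \ref{comp},
\[
\limsup_k\|(I-P_{\le\lambda})v_k\|_2\le C/\lambda .
\]
For $p=2$ this is immediate, since $\nabla v_k$ is then bounded in $L^2$. Also,
$\partial_t^2U_k$ is bounded in $L^2(\R;H^{-1})$, so
\[
\|P_{\le\lambda}v_k\|_2^2=-(P_{\le\lambda}\partial_t^2U_k,P_{\le\lambda}U_k)
\le C_\lambda\|U_k\|_2\to0 .
\]
Thus $v_k\to0$ and $\chi\partial_ty_k\to0$ in $L^2$. Times near $0$ and $T$ are
controlled by the energy bound, and the claim is proved.

\emph{Step 3: the elastic region.}
By compactness, $\partial_ty_k\to0$ in $L^2((0,T)\times(\mathcal N\cap\Omega))$
for some open set $\mathcal N\supset\overline\Omega\setminus\operatorname{int}A$.
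Multiply \eqref{yk} by $\psi y_k$, where $0\le\psi\in C_c^\infty(\mathcal N)$.
By \eqref{s1} and \eqref{s3}, we obtain $\int_{Q_T}\psi|\nabla y_k|^2\to0$.

Choose $\chi\in C_c^\infty(\operatorname{int}A)$ equal to $1$ near
$A\setminus\mathcal N$, and put $Y_k=\chi y_k$. Then $y_k-Y_k\to0$ in $H^1(Q_T)$.
Since $\sigma_k=0$ on $A$, we also have $\Box Y_k\to0$ in $L^2(Q_T)$. So
$\mathcal E_k(t)=\frac12\|\nabla_{t,x}Y_k(t)\|_2^2$ equals $\mathcal E_k(0)+o(1)$,
uniformly in $t$. The multiplier $x\cdot\nabla Y_k+\frac{n-1}2Y_k$ gives
\[
\int_0^T\mathcal E_k\,dt=-\Big[\int\partial_tY_k
\Big(x\cdot\nabla Y_k+\frac{n-1}2Y_k\Big)dx\Big]_0^T+o(1)
\le2d\,\mathcal E_k(0)+o(1).
\]
As $T>2d$, we get $\mathcal E_k(0)\to0$, and hence $y_k\to0$ in $H^1(Q_T)$.

Finally, $F(u_k)/\beta_k^2\le C(|y_k|^2+|y_k|^{\nu+1})$, so
$\beta_k^{-2}\int_0^TE_{u_k}\,dt\to0$. This contradicts
$E_{u_k}(t)\ge\beta_k^2-\mathcal D_k$ on $[0,T]$.
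\end{proof}

\begin{proof}[Proof of Theorem \ref{decay}]
Let $u$ be regular and $D=E_u(0)-E_u(T)$. By \eqref{h}, \eqref{energy} and
Jensen's inequality for the measure $a\,dx\,dt$, we have
$\mathcal D(u)\le C(D+h(D))$. Lemma \ref{obs}, applied with $R+1$, gives
\[
E_u(T)+\mathcal R(E_u(0))\le E_u(0).
\]
By density this holds for all mild solutions with $E_u(0)\le R$. Therefore
$s_j=E_u(jT)$ satisfies $s_{j+1}+\mathcal R(s_j)\le s_j$. As long as $s_j>0$,
this gives $\int_{s_{j+1}}^{s_j}dx/\mathcal R(x)\ge1$. Hence $s_j\le S(j)$ for
all $j$, and the estimate follows because $E_u$ and $S$ are nonincreasing. Since
$\mathcal R>0$ on $(0,\infty)$, we have $S(t)\to0$, uniformly for $S(0)\le R$.
\end{proof}

\section{Non-concentration of forced waves}
In this section we prove Proposition \ref{comp}. We use the notation
\eqref{exps}, and we assume $0<b\le1/\kappa$. Note that $1-2/r=1/\kappa$ and
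$1-2/p'=2b$. Norms are taken on $\R^{1+n}$. The constants implied by $\lesssim$
and $\sim$, and the small exponents $c>0$, depend only on $n$ and $p$, unless a
subscript indicates otherwise.

\subsection{Waves with spectrum near the light cone}
Write $z=(t,x)$, with dual variable $\zeta=(\tau,\xi)$. Put
$\zeta_\pm=\tau\pm\xi_n$ and $\zeta'=(\xi_1,\dots,\xi_{n-1})$, so that
$\tau^2-|\xi|^2=\zeta_+\zeta_--|\zeta'|^2$. Let $I$ be a dyadic subcube of
$I_0=[-\frac12,\frac12]^{n-1}$, with centre $y_I$, side $\ell$ and concentric
double $2I$. Define
\begin{gather*}
\Gamma(I)=\big\{\zeta:\tfrac12\le\zeta_+\le5,\ \ \zeta'/\zeta_+\in2I,\ \
|\tau^2-|\xi|^2|\le\ell^2\big\},\\
L_I(\zeta_-,\zeta',\zeta_+)=
\Big(\frac{\zeta_--2y_I\cdot\zeta'+|y_I|^2\zeta_+}{\ell^2},\
\frac{\zeta'-y_I\zeta_+}{\ell},\ \zeta_+\Big).
\end{gather*}
The Lorentz rescaling $L_I$ multiplies $\tau^2-|\xi|^2$ by $\ell^{-2}$ and has
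determinant $\ell^{-n-1}$. For dyadic $J\subset I$ we have
$\Gamma(J)\subset\Gamma(I)$ and $L_I\Gamma(J)=\Gamma((J-y_I)/\ell)$. So the norms
$|z|_I=\sup_{\zeta\in\Gamma(I)}|z\cdot\zeta|$ satisfy
\begin{equation}\label{nest}
|z|_J\le|z|_I\sim|L_I^{-\mathsf T}z|\qquad\text{for }J\subset I.
\end{equation}

Let $\delta$ be a negative power of $4$, and let $\theta$ range over the dyadic
subcubes of $I_0$ of side $\delta^{1/2}$. Put $\gamma(y)=(|y|^2,y,1)$. The
columns of $L_\theta^{-1}$ are $\delta(1,0,0)$,
$\delta^{1/2}\partial_j\gamma(y_\theta)$ and $\gamma(y_\theta)$. In the
coordinates $(\tau,\xi)$, the last of these is a multiple of $(1,e_\theta)$, where
$e_\theta=(2y_\theta,1-|y_\theta|^2)/(1+|y_\theta|^2)\in S^{n-1}$. Consequently
\begin{equation}\label{plank}
|z|_\theta\sim|t+x\cdot e_\theta|+\delta^{1/2}|x+te_\theta|+\delta|t|,\qquad
|e_\theta-e_{\theta'}|\sim|y_\theta-y_{\theta'}| .
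\end{equation}
The weights $\omega_\theta(z)=\delta^\kappa(1+|z|_\theta)^{-n-3}$ therefore satisfy
\begin{gather}
\int\omega_\theta\,dz\sim1,\qquad\sup_t\int\omega_\theta(t,x)\,dx\lesssim\delta,
\qquad\omega_\theta*\omega_\theta\lesssim\omega_\theta,\label{w1}\\
\omega_\theta*\omega_{\theta'}\lesssim\delta^\kappa/N
\qquad\text{if }|y_\theta-y_{\theta'}|\ge N\delta^{1/2}.\label{w2}
\end{gather}
To see \eqref{w2}, use the variables $t$ and $X=x+te_\theta$ in the convolution
integral. By \eqref{plank}, $\omega_\theta$ is bounded by a function of $X$ with
integral $O(\delta)$. For fixed $X$, the other factor has integral
$O(\delta^\kappa/(N\delta))$ in $t$, because
$\delta^{1/2}|e_\theta-e_{\theta'}|\gtrsim N\delta$.

In the rest of this subsection, $w_\theta\in L^2(\R^{1+n})$ has Fourier support
in $\Gamma(\theta)$. We write
\[
w_I=\sum_{\theta\subset I}w_\theta,\qquad w=w_{I_0},\qquad
G_I=\sum_{\theta\subset I}|w_\theta|^2*\omega_\theta,\qquad
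m_I=\sum_{\theta\subset I}\|w_\theta\|_2^2,
\]
and $[w]_s=(\sum_\theta\|w_\theta\|_s^s)^{1/s}$, with a supremum if $s=\infty$.
Cubes with $m_I=0$ are discarded. The function $w_\theta$ is reproduced by a
convolution kernel bounded by $C\omega_\theta$, so $|w_\theta|^2\lesssim G_\theta$.

The next lemma is a version of refined decoupling. We include a proof because we
need it with weights.

\begin{lemma}\label{refined}
If $I$ has side $N\delta^{1/2}$, then for every $\varepsilon>0$,
\[
\int|w_I|^rG_I^{1-r/2}\,dz\lesssim_\varepsilon N^\varepsilon m_I .
\]
\end{lemma}

\begin{proof}
Let $K$ be a power of $2$, to be chosen in terms of $\varepsilon$. Define
$\tilde G_I$ like $G_I$, with $|z|_\theta/K^2$ in place of $|z|_\theta$ in the
weight. Then $G_I\le\tilde G_I\le K^{2(n+3)}G_I$, so it suffices to prove the
lemma for $\tilde G_I$.

Divide any dyadic cube $I$ into dyadic cubes $J$ that are $k$ times smaller,
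where $2\le k\le K$ and $J$ has side at least $\delta^{1/2}$. We claim that
\begin{equation}\label{step}
\int|w_I|^r\tilde G_I^{1-r/2}\le C_\varepsilon k^\varepsilon
\sum_J\int|w_J|^r\tilde G_J^{1-r/2},
\end{equation}
with $C_\varepsilon$ independent of $K$. Pass to the variable
$L_I^{-\mathsf T}z$, still called $z$. By \eqref{nest},
\begin{equation}\label{slow}
\tilde G_J(z+z')\le(1+C|z'|/k^2)^{n+3}\tilde G_J(z),
\end{equation}
and the same holds for $\tilde G_I=\sum_J\tilde G_J$.

Fix a nonzero Schwartz function $\varphi$ with Fourier support in the unit ball,
and put $\varphi_{z_0}(z)=\varphi((z-z_0)/k^2)$. The Fourier support of
$\varphi_{z_0}w_J$ lies within $k^{-2}$ of $\Gamma(J')$, where $J'$ is the
rescaled cube, of side $1/k$. We apply Theorem \ref{dec} (the triangle inequality
if $k$ is bounded), and then H\"older's inequality in $J$:
\begin{align*}
\|\varphi_{z_0}w_I\|_r^r&\le C_\varepsilon k^\varepsilon
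\Big(\sum_J\|\varphi_{z_0}w_J\|_r^2\Big)^{r/2}\\
&\le C_\varepsilon k^\varepsilon\,\tilde G_I(z_0)^{r/2-1}
\sum_J\tilde G_J(z_0)^{1-r/2}\|\varphi_{z_0}w_J\|_r^r .
\end{align*}
Multiply by $\tilde G_I(z_0)^{1-r/2}$ and integrate in $z_0$. By \eqref{slow},
\[
\int\tilde G_J(z_0)^{1-r/2}|\varphi_{z_0}(z)|^r\,dz_0\sim
k^{2(n+1)}\tilde G_J(z)^{1-r/2},
\]
and likewise for $I$. This proves \eqref{step}.

After at most $1+\log N/\log K$ applications of \eqref{step} we reach the cubes
$\theta$, for which $\int|w_\theta|^r\tilde G_\theta^{1-r/2}\lesssim m_\theta$.
If $K^\varepsilon\ge C_\varepsilon\ge1$, the accumulated constant is at most
$C_\varepsilon N^{2\varepsilon}$.
\end{proof}

For a measurable set $Z\subset\R^{1+n}$, let
$\mu(Z)=\operatorname{ess\,sup}_t|\{x:(t,x)\in Z\}|$.

\begin{lemma}\label{bush}
Let $X_\theta=\one_Z*\omega_\theta$. For $0<\rho\le1$,
\[
\sum_\theta|\{X_\theta>\rho\}|\lesssim\rho^{-n-2}\delta^{\kappa-1}|Z|\,\mu(Z).
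\]
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of $(z_1,z_2)\in Z\times Z$ with
$|t_1-t_2|\ge c\rho/\delta$. For small $c$, \eqref{w1} shows that a time interval
of length $2c\rho/\delta$ carries $\omega_\theta$-mass at most $\rho/2$. So
$X_\theta(z)>\rho$ implies
$\iint_{\mathcal P}\omega_\theta(z-z_1)\omega_\theta(z-z_2)\,dz_1dz_2\ge\rho^2/2$.
Integrating in $z$ and summing in $\theta$, we get
\[
\rho^2\sum_\theta|\{X_\theta>\rho\}|\lesssim
\iint_{\mathcal P}\sum_\theta\omega_\theta(z_1-z_2)\,dz_1dz_2 .
\]
For $|t|\ge c\rho/\delta$, the points $\delta^{1/2}te_\theta$ are separated by a
multiple of $\rho$. Hence
\[
\sum_\theta\omega_\theta(t,x)\lesssim\frac{\delta^\kappa}{(1+\delta|t|)^2}
\sum_\theta(1+\delta^{1/2}|x+te_\theta|)^{-n-1}
\lesssim\frac{\rho^{-n}\delta^\kappa}{(1+\delta|t|)^2}.
\]
Integration over $Z\times Z$ finishes the proof.
\end{proof}

\begin{prp}\label{single}
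If $M\ge1$ and $\delta^\kappa|Z|\le M^\kappa$, then
\[
\|w\|_{L^2(Z)}\lesssim M^{-c}[w]_2
+M^{b/2}\big(\delta^{\kappa-1}|Z|\,\mu(Z)\big)^b[w]_{p'} .
\]
\end{prp}

\begin{proof}
Let $N_0\sim M^{4\kappa}$ be a power of $2$. Write $I\approx J$ if $I$ and $J$
have the same side and do not touch, but their parents touch or coincide. Each
$I$ has $O(1)$ such partners. Expanding $|w|^2$, we find
\begin{equation}\label{whit}
|w|^2\lesssim\sum_{I\text{ of side }N_0\delta^{1/2}}|w_I|^2
+\sum_{N\ge N_0}\ \sum_{I\approx J\text{ of side }N\delta^{1/2}}|w_I||w_J| .
\end{equation}
If $N_0\delta^{1/2}>1$, the right side is understood as the single term
$|w_{I_0}|^2$.

Let $I\approx J$ have side $N\delta^{1/2}$. By \eqref{w2},
$\int G_IG_J\lesssim\delta^\kappa N^{-1}m_Im_J$. We use H\"older's inequality
with exponents $r,r,\kappa$, then Lemma \ref{refined} and the Cauchy--Schwarz
inequality:
\begin{align*}
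\int_Z|w_I||w_J|&\lesssim_\varepsilon N^\varepsilon(m_Im_J)^{1/r}
\Big(\int_Z(G_IG_J)^{1/2}\Big)^{1/\kappa}\\
&\lesssim_\varepsilon N^\varepsilon\big(\delta^\kappa|Z|/N\big)^{1/(2\kappa)}
(m_Im_J)^{1/2}.
\end{align*}
Take $\varepsilon=1/(4\kappa)$. Then the integral over $Z$ of the double sum in
\eqref{whit} is at most a constant times
$M^{1/2}N_0^{-1/(4\kappa)}[w]_2^2\sim M^{-1/2}[w]_2^2$.

For the first sum in \eqref{whit}, let $H\ge1$ and use the pointwise inequality
\[
|w_I|^2\le HG_I+H^{1-r/2}|w_I|^rG_I^{1-r/2}.
\]
With Lemma \ref{refined}, this gives
\[
\sum_I\int_Z|w_I|^2\lesssim_\varepsilon H\sum_\theta\int|w_\theta|^2X_\theta
+H^{1-r/2}N_0^\varepsilon[w]_2^2 .
\]
Split the integrals on the right according to whether $X_\theta\le H^{-2}$ or
not. By H\"older's inequality and Lemma \ref{bush},
\[
H\sum_\theta\int|w_\theta|^2X_\theta\lesssim H^{-1}[w]_2^2
+H^{1+4b(n+2)}\big(\delta^{\kappa-1}|Z|\,\mu(Z)\big)^{2b}[w]_{p'}^2 .
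\]
Choose $H$ so that $H^{1+4b(n+2)}=M^b$. Then choose $\varepsilon$ so small that
$H^{1-r/2}N_0^\varepsilon$ is bounded by a constant times a negative power of $M$.
\end{proof}

\subsection{The amplitude of a forced wave}
The next proposition says that, up to a small error, a wave forced by $\dv\sigma$
has amplitude $O(\lambda^{1/(2b)})$ at frequency $\lambda$. At the endpoint
$b\kappa=1$, this is the amplitude of a free wave that occupies the volume
$\lambda^{-\kappa}$.

\begin{prp}\label{amp}
Let $\Box v=\partial_t(\dv\sigma+\Phi)$ in $\R^{1+n}$, with
$\sigma\in L^2\cap L^{p'}$. Suppose that $\|v\|_2$, $\|v\|_{L^\infty_tL^2_x}$ and
$\|\Phi\|_2$ are at most $1$. For $\Lambda\ge1$, put
$\alpha_\lambda=\Lambda\lambda^{1/(2b)}$. Then $v=v^\flat+v^\sharp$, where
\[
\|P_{\le\lambda}v^\flat\|_\infty\lesssim\alpha_\lambda\quad\text{for all }\lambda,
\qquad\|v^\sharp\|_2\lesssim\Lambda^{-c}+\Lambda^{-2b}\|\sigma\|_{p'} .
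\]
\end{prp}

\begin{proof}
We may assume that $\Lambda$ is large, since otherwise $v^\sharp=v$ will do. Put
$P_1=P_{\le1}$ and $P_\lambda=P_{\le\lambda}-P_{\le\lambda/2}$ for $\lambda\ge2$.
Write $v_\lambda=P_\lambda v$, and similarly $\sigma_\lambda$, $\Phi_\lambda$.
Let $Z_\lambda=\{|v_\lambda|>\alpha_\lambda\}$. Chebyshev's inequality and
$1/b\ge\kappa$ give
\begin{equation}\label{Z}
|Z_\lambda|+\mu(Z_\lambda)\lesssim\Lambda^{-2}\lambda^{-\kappa},\qquad
\lambda|Z_\lambda|^b\le\Lambda^{-2b}\|v_\lambda\|_2^{2b}.
\end{equation}
We shall prove that
\begin{equation}\label{tall}
\|v_\lambda\|_{L^2(Z_\lambda)}\lesssim
\Lambda^{-c}\big(\|v_\lambda\|_2+\|\Phi_\lambda\|_2\big)
+\lambda|Z_\lambda|^b\|\sigma_\lambda\|_{p'} .
\end{equation}
Bernstein's inequality gives $\|v_\lambda\|_\infty\lesssim\lambda^{n/2}$. So
$Z_\lambda$ is null unless $\lambda\gtrsim\Lambda^{2/n}$, which we now assume.

Put $Q_{\le M}=\phi_0((|D_t|-|D_x|)/M)$ and $Q_M=Q_{\le M}-Q_{\le M/2}$. Fix a
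small dyadic constant $c_0$ and a dyadic number $M_0\sim\Lambda^{1/\kappa}$. As
$1/\kappa<2/n$, we have $M_0\le c_0\lambda$. We decompose according to the
distance to the cone, with $M$ dyadic:
\[
v_\lambda=Q_{\le M_0}v_\lambda+\sum_{M_0<M\le c_0\lambda}Q_Mv_\lambda
+(I-Q_{\le c_0\lambda})v_\lambda .
\]
Away from the cone the equation reads
\begin{equation}\label{symb}
\hat v_\lambda=\frac{\tau\xi}{\tau^2-|\xi|^2}\cdot\hat\sigma_\lambda
-\frac{i\tau}{\tau^2-|\xi|^2}\,\hat\Phi_\lambda .
\end{equation}

\emph{Near the cone.} By Theorem \ref{str} and \eqref{Z},
\[
\|Q_{\le M_0}v_\lambda\|_{L^2(Z_\lambda)}\lesssim
|Z_\lambda|^{1/(2\kappa)}(\lambda M_0)^{1/2}\|v_\lambda\|_2
\lesssim\Lambda^{-1/(2\kappa)}\|v_\lambda\|_2 .
\]

\emph{Far from the cone.} We use \eqref{symb} in
$(I-Q_{\le c_0\lambda})v_\lambda$. The contribution of $\Phi$ has $L^2$ norm
$\lesssim\lambda^{-1}\|\Phi_\lambda\|_2\lesssim\Lambda^{-2/n}\|\Phi_\lambda\|_2$.
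The multiplier acting on $\sigma_\lambda$, cut off to $|\xi|\sim\lambda$, is a
dilate of a fixed function all of whose derivatives are in $L^2$. Its kernel is
therefore bounded in $L^1$. So the contribution of $\sigma$ has norm
$\lesssim|Z_\lambda|^b\|\sigma_\lambda\|_{p'}$ in $L^2(Z_\lambda)$.

\emph{At intermediate distance.} The contribution of $\Phi$ to $Q_Mv_\lambda$ has
$L^2$ norm $\lesssim M^{-1}\|\Phi_\lambda\|_2$. Hence the contribution of
$\sigma$ has $L^2$ norm $\lesssim\|v_\lambda\|_2+\|\Phi_\lambda\|_2$. Split the
latter according to the sign of $\tau$, and by a fixed smooth partition into
narrow sectors in $\xi$. Let $w$ be one of these finitely many pieces.

After a rotation, and possibly a reflection in time, $\tau>0$ and the sector is
centred on the positive $\xi_n$-axis. Choose a power of $4$, $\delta$, with
$10M/\lambda\le\delta\le40M/\lambda$. Write $w=\sum_\theta w_\theta$ by means of
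a smooth partition of unity in $\zeta'/\zeta_+$, at scale $\delta^{1/2}$ and
subordinate to the cubes $2\theta$. Then $w_\theta$ has Fourier support in
$\lambda\Gamma(\theta)$. We claim that
\begin{equation}\label{pieces}
[w]_2\lesssim\|v_\lambda\|_2+\|\Phi_\lambda\|_2,\qquad
[w]_{p'}\lesssim\frac\lambda M\|\sigma_\lambda\|_{p'} .
\end{equation}
The first bound follows from Plancherel's theorem.

For the second, consider the multiplier taking $\sigma_\lambda$ to $w_\theta$,
cut off to $|\xi|\sim\lambda$, in the variable
$\tilde\zeta=L_\theta\zeta/\lambda$. The map $L_\theta^{-1}$ is bounded, and
\[
\frac{\tau-|\xi|}{\lambda\delta}
=\frac{\tilde\zeta_+\tilde\zeta_--|\tilde\zeta'|^2}{(\tau+|\xi|)/\lambda}.
\]
So this multiplier is $\lambda/M$ times a function of $\tilde\zeta$ with
uniformly bounded support and derivatives. Its kernel has $L^1$ norm
$\lesssim\lambda/M$. The map $\sigma_\lambda\mapsto(w_\theta)_\theta$ thus has
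norm $\lesssim\lambda/M$ from $L^\infty$ to $\ell^\infty L^\infty$. By
Plancherel's theorem the same is true from $L^2$ to $\ell^2L^2$. Interpolation
proves \eqref{pieces}.

By \eqref{Z}, $\delta^\kappa|\lambda Z_\lambda|\lesssim M^\kappa$. We apply
Proposition \ref{single} to $w(\cdot/\lambda)$ and $\lambda Z_\lambda$, with a
constant multiple of $M$. Undoing the dilation, and using
$\delta^{\kappa-1}\lambda^n\sim M^{\kappa-1}\lambda^\kappa$, we obtain
\[
\|w\|_{L^2(Z_\lambda)}\lesssim M^{-c}[w]_2+M^{b/2}
\big(M^{\kappa-1}\lambda^\kappa\mu(Z_\lambda)|Z_\lambda|\big)^b[w]_{p'} .
\]
Now $\lambda^\kappa\mu(Z_\lambda)\lesssim1$ and $b(\kappa-1)\le1-b$. With
\eqref{pieces}, this gives
\[
\|w\|_{L^2(Z_\lambda)}\lesssim M^{-c}\big(\|v_\lambda\|_2+\|\Phi_\lambda\|_2\big)
+M^{-b/2}\lambda|Z_\lambda|^b\|\sigma_\lambda\|_{p'} .
\]
Both powers of $M$ are negative. Summing over $M>M_0$ completes the proof of
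\eqref{tall}.

\emph{Summation in $\lambda$.} The $\ell^{p'}$ norm of
$(\|\sigma_\lambda\|_{p'})_\lambda$ is $\lesssim\|\sigma\|_{p'}$, by
interpolation between the exponents $2$ and $\infty$. Since $2b+2/p'=1$,
\eqref{Z}, \eqref{tall} and H\"older's inequality yield
\[
\sum_\lambda\|v_\lambda\|_{L^2(Z_\lambda)}^2\lesssim
\Lambda^{-2c}+\Lambda^{-4b}\|\sigma\|_{p'}^2 .
\]
Let $\tilde P_\lambda=P_{\lambda/2}+P_\lambda+P_{2\lambda}$, with $P_{1/2}=0$, so
that $\tilde P_\lambda v_\lambda=v_\lambda$. Set
\[
v^\sharp=\sum_\lambda\tilde P_\lambda(\one_{Z_\lambda}v_\lambda),\qquad
v^\flat=\sum_\lambda\tilde P_\lambda(\one_{Z_\lambda^c}v_\lambda).
\]
The bound for $v^\sharp$ follows from almost orthogonality. The bound for
$P_{\le\lambda}v^\flat$ follows by summing the geometric sequence
$\alpha_{\lambda'}$ over $\lambda'\le8\lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{comp}}
After dividing by a constant, we may assume that $v_k$ satisfies the hypotheses
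of Proposition \ref{amp} and that $\|\Theta_k\|_2\le1$. We drop the index $k$ for
the moment, and fix $\Lambda\ge1$, $H\ge2$ and a dyadic $\lambda_0$.

Write $\Pi_\lambda=I-P_{\le\lambda}$ and $T_sv=\max(-s,\min(v,s))$. By the
fundamental theorem of calculus, $\Pi_\lambda=\lambda^{-1}K_\lambda\nabla$, where
$K_\lambda$ is convolution in $x$ with a vector measure whose mass does not
depend on $\lambda$.

For $\lambda\ge\lambda_0$, let $Y_\lambda=\{\alpha_\lambda<|v|<H\alpha_\lambda\}$.
The gradient of $T_{H\alpha_\lambda}v-T_{\alpha_\lambda}v$ is
$\one_{Y_\lambda}(\Xi+\Theta)$. Therefore
\begin{multline*}
v=\big(P_{\le\lambda}v^\flat+\Pi_\lambda T_{\alpha_\lambda}v\big)
+P_{\le\lambda}v^\sharp+\lambda^{-1}K_\lambda(\one_{Y_\lambda}\Xi)\\
+\lambda^{-1}K_\lambda(\one_{Y_\lambda}\Theta)+\Pi_\lambda(v-T_{H\alpha_\lambda}v).
\end{multline*}
The first bracket is $O(\alpha_\lambda)$. So there is a constant $C_1$ such that,
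wherever $|v|>C_1\alpha_\lambda$, one of the other four terms exceeds
$\alpha_\lambda$ in absolute value. The first of them is bounded by
$C\mathcal Mv^\sharp$, where $\mathcal M$ is the Hardy--Littlewood maximal
operator in $x$. To the other three we apply Chebyshev's inequality in $L^p$,
$L^2$ and $L^1$. Since $2-p=2bp$, we have
$\alpha_\lambda^{2-p}\lambda^{-p}=\Lambda^{2bp}$. Thus
\begin{multline*}
\alpha_\lambda^2\,|\{|v|>C_1\alpha_\lambda\}|\lesssim
\alpha_\lambda^2\,|\{C\mathcal Mv^\sharp>\alpha_\lambda\}|
+\Lambda^{2bp}\int_{Y_\lambda}|\Xi|^p\\
+\lambda^{-2}+\alpha_\lambda\int_{\{|v|>H\alpha_\lambda\}}|v| .
\end{multline*}
The sequence $\alpha_\lambda$ is geometric, and each point lies in $O(\log H)$ of
the sets $Y_\lambda$. Put $s=C_1\alpha_{\lambda_0}$ and sum over
$\lambda\ge\lambda_0$:
\begin{equation}\label{high}
\|v-T_sv\|_2^2\lesssim\|v^\sharp\|_2^2+(\log H)\big(\Lambda^{2b}\|\Xi\|_p\big)^p
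+\lambda_0^{-2}+H^{-1}.
\end{equation}

Next, $\Pi_{\lambda_0}T_sv=v'+v''$, where
$\|v'\|_p\lesssim\lambda_0^{-1}\|\Xi\|_p$ and $\|v''\|_2\lesssim\lambda_0^{-1}$.
This function is also $O(s)$ pointwise. Hence
$|\Pi_{\lambda_0}T_sv|^2\lesssim s^{2-p}|v'|^p+|v''|^2$, and the integral of this
expression is bounded by a constant times the right side of \eqref{high}. With
Proposition \ref{amp}, we conclude that
\begin{equation}\label{final}
\|\Pi_{\lambda_0}v\|_2^2\lesssim\Lambda^{-2c}+\big(\Lambda^{-2b}\|\sigma\|_{p'}\big)^2
+(\log H)\big(\Lambda^{2b}\|\Xi\|_p\big)^p+\lambda_0^{-2}+H^{-1}.
\end{equation}

Now choose positive numbers $\epsilon_k\ge\|\Xi_k\|_p$ with
$\epsilon_k(1+\|\sigma_k\|_{p'})\to0$. Apply \eqref{final} to $v_k$, with
$\Lambda_k^{4b}=(1+\|\sigma_k\|_{p'})/\epsilon_k$. The first three terms tend to
$0$ as $k\to\infty$. Letting $H\to\infty$ afterwards completes the proof.\qed

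\section{Lack of uniform decay for problem \eqref{P}}
Uniform decay fails for different reasons at the two ends of the range. For
$q>1$, a concentrated strain is frozen by the viscosity. For
$q<\frac{n-3}{n+5}$, a thin wave packet travels almost without loss.

\begin{thm}\label{nodecay}
Assume one of the following.
\begin{enumerate}
\item[(i)] $q>1$.
\item[(ii)] $0\le q<\frac{n-3}{n+5}$ and, in suitable Cartesian coordinates,
$\eta$ vanishes on a cylinder $(0,l)\times B'\subset\Omega$ with
$\{0,l\}\times B'\subset\partial\Omega$. Here $B'\subset\R^{n-1}$ is a ball
centred at $0$.
\end{enumerate}
Then $\sup\{E_u(T):E_u(0)\le R\}=R$ for all $T,R>0$.
\end{thm}

\begin{proof}
Fix $0<R'<R$. In each case we construct functions $W=W_\lambda$ such that, as
$\lambda\to\infty$ and uniformly in $t$, the spatial support of $W$ has measure
$o(1)$ and $\frac12\|(W,\partial_tW)\|_{\mathcal H}^2\to R'$.

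Let $u=u_\lambda$ be a regular solution whose data differ from those of $W$ by
$o(1)$ in $\mathcal H$. These data tend weakly to $0$, so $\int F(u(0))\to0$ and
$E_u(0)\to R'$. Put
\[
\mathcal J(t)=\big((u,\partial_tu)(t),(W,\partial_tW)(t)\big)_{\mathcal H}.
\]
Then $\mathcal J(0)\to2R'$. It suffices to show that
$\mathcal J(T)-\mathcal J(0)\to0$. Indeed, the Cauchy--Schwarz inequality then
gives $\liminf E_u(T)\ge R'$, and $R'<R$ is arbitrary.

\emph{Case (i).} Take $x_0\in\Omega\setminus A$ and
$W=\lambda^{n/2-1}\psi(\lambda(x-x_0))$, where $\psi\in C_c^\infty(\R^n)$ and
$\|\nabla\psi\|_2^2=2R'$. By \eqref{energy}, $\nabla\partial_tu$ is bounded in
$L^p((0,T)\times\mathcal O)$ for a neighbourhood $\mathcal O$ of $x_0$. Since
$p'<2$,
\[
|\mathcal J(T)-\mathcal J(0)|=\Big|\int_0^T\!\!\int_\Omega\nabla\partial_tu\cdot
\nabla W\Big|\le C\|\nabla W\|_{L^{p'}(\Omega)}\le C\lambda^{n/2-n/p'}\to0 .
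\]

\emph{Case (ii).} Write $x=(x_1,x')$. Take nonzero $\phi\in C_c^\infty(\R)$ and
$\psi\in C_c^\infty(\R^{n-1})$. Let $\phi_\lambda$ be the $2l$-periodization of
$\phi(\lambda\,\cdot)$, and let $\rho=\lambda^{-1/2}\log\lambda$. Set
\[
W=c_\lambda\big(\phi_\lambda(t+x_1)-\phi_\lambda(t-x_1)\big)\psi(x'/\rho)
\]
in the cylinder, and $W=0$ elsewhere. For large $\lambda$, $W$ is smooth in
$\Omega$ and vanishes on $\partial\Omega$. The quantity
$\frac12\int(|\partial_tW|^2+|\partial_{x_1}W|^2)\,dx$ does not depend on $t$. We
make it equal to $R'$, which requires $c_\lambda\sim(\lambda\rho^{n-1})^{-1/2}$.
Then, uniformly in $t$,
\begin{gather*}
\|\nabla_{x'}W\|_{L^2(\Omega)}\le\frac C{\lambda\rho}\to0,\qquad
\|\Box W\|_{L^2(\Omega)}\le\frac C{\lambda\rho^2}\to0,\\
\|\nabla\partial_tW\|_{L^p(\Omega)}\le C\lambda\big(\rho^{n-1}/\lambda\big)^b
=C\lambda^{1-b\kappa}(\log\lambda)^{b(n-1)}\to0,
\end{gather*}
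because $b\kappa>1$. Since $\eta\,\partial_tW=0$, the equation gives
\[
\mathcal J(T)-\mathcal J(0)=\int_0^T\!\!\int_\Omega\big(\partial_tu\,\Box W
-ag(\nabla\partial_tu)\cdot\nabla\partial_tW-f(u)\partial_tW\big)\,dx\,dt .
\]
By \eqref{energy} and Assumption \ref{Ag}, $ag(\nabla\partial_tu)$ is bounded in
$L^{p'}((0,T)\times\Omega)$. So the first two terms tend to $0$. The third tends
to $0$ because $f(u)$ is bounded in $L^\infty(0,T;L^s(\Omega))$ for some $s>2$,
while the support of $W$ has measure $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All boundary points of a box are flat, so Theorem \ref{decay} applies when
$\frac{n-3}{n+5}\le q\le1$. Since $\eta$ has compact support, it vanishes on a
thin cylinder parallel and close to an edge. So Theorem \ref{nodecay} applies for
every other $q\ge0$.
\end{proof}

\section{Appendix: Harmonic analysis and unique continuation background}
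Recall that $r=\frac{2(n+1)}{n-1}$. The first result is the decoupling theorem
for the cone \cite[Theorem 1.2]{BD}, in its usual form for boundedly overlapping
sectors.

\begin{thm}\label{dec}
Let $C_0,k\ge1$, and let $\{e_j\}\subset S^{n-1}$ be $(C_0k)^{-1}$-separated.
Suppose that $w_j\in L^r(\R^{1+n})$ has Fourier support in
\[
\big\{C_0^{-1}\le|\xi|\le C_0,\quad|\tau-|\xi||\le C_0k^{-2},\quad
\big|\xi/|\xi|-e_j\big|\le C_0k^{-1}\big\}.
\]
Then, for every $\varepsilon>0$,
$\|\sum_jw_j\|_r\le C(n,C_0,\varepsilon)\,k^\varepsilon(\sum_j\|w_j\|_r^2)^{1/2}$.
\end{thm}

The second is Strichartz's estimate \cite{St},
$\|e^{\pm it|D|}\varphi\|_{L^r(\R^{1+n})}\le C\|\varphi\|_{\dot H^{1/2}}$. The
form below follows by slicing the Fourier support into translates of the cone and
using the Minkowski and Cauchy--Schwarz inequalities.

\begin{thm}\label{str}
If $w\in L^2(\R^{1+n})$ has Fourier support in
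$\{|\xi|\le2\lambda,\ ||\tau|-|\xi||\le2M\}$, then
$\|w\|_r\le C(\lambda M)^{1/2}\|w\|_2$.
\end{thm}

The last result goes back to Ruiz \cite{Ru}. It is also a consequence of the
observability estimates with potentials in \cite{DZZ}.

\begin{thm}\label{UC}
Let $\mathcal B\subset\R^n$, $n\ge3$, be a ball. There is $T_0>0$ with the
following property. Let $T>T_0$ and $\mathcal W\in L^\infty(0,T;L^n(\mathcal B))$.
If $w\in C([0,T];H_0^1(\mathcal B))\cap C^1([0,T];L^2(\mathcal B))$ solves
$\Box w+\mathcal Ww=0$ and vanishes near $[0,T]\times\partial\mathcal B$, then
$w=0$.
\end{thm}

\end{document}
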